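# Minimax theory for high-order functional principal components under a diagonal singularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The benchmark for estimating the $j$th functional principal component from $n$ curves is the squared error $j^2/n$. It worsens to $j^{2a+2}/(nN^2)$ when the eigenvalues decay like $j^{-a}$ and each curve is measured at $N\ll j^a$ noisy points. These rates take the eigenvalue decay as a separate assumption. In Matérn and diffusion models the decay is caused by a singularity of the covariance along the diagonal. We show that over a nonparametric class of such covariances the problem has a different answer. For Gaussian curves, every $a>1$, every $N\ge2$ and every $j$ beyond a constant, the minimax risk is

$$\min\Big\{1,\ \frac1{nj^2}+\frac{j^2}{nN^{1/a}}\Big\}$$

up to a factor $n^\gamma$, where $\gamma\to0$ as the smoothness of the class increases. For large $j$ we obtain the exact order, and with it the exact order of the number of estimable eigenfunctions. In smooth classes, two noisy points per curve identify nearly $n^{1/2}$ eigenfunctions instead of $n^{1/(2a+2)}$. Dense designs identify $n^{1/2}N^{1/(2a)}$ of them, which can exceed $n$. Complete curves identify the whole tail of the eigenbasis with summable errors.

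**Keywords:** Matérn covariance; minimax lower bound; perturbation series; phase transition; time change.

## 1 Introduction

Functional principal component analysis represents a random curve in the eigenbasis $\phi_1,\phi_2,\dots$ of its covariance. Regression and other inverse problems use a number of components that increases with the sample size, so one needs to know how far down the spectrum the data can reach. Suppose that $n$ curves are each measured with error at $N$ random times, and that the eigenvalues satisfy $\lambda_j\asymp j^{-a}$.

For fixed $j$, the theory goes back to Yao et al. (2005), Hall et al. (2006) and Li and Hsing (2010). For growing $j$ and complete curves, Hall and Horowitz (2007) obtained the rate $j^2/n$, and Wahl (2022) proved a matching lower bound. Zhou, Wei and Yao (2022) gave the first bounds for growing $j$ under discrete sampling, for $j=o(n^{1/(2a+2)})$. They assume that the eigenvalues are regularly spaced and that the eigenfunctions resemble a Fourier basis, being bounded with polynomially growing derivatives. Yan and Yao (2026) sharpened these bounds and proved optimality. On their admissible range of indices, the minimax rate is

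$$\frac{j^2}{n}\Big(1+\frac{j^a}{N}\Big)^2 \tag{1}$$

plus a nonparametric term. Belhakem et al. (2025) and Bourarach et al. (2026) treat common grids. The quantity (1) increases with $j$, and it is small only when $j\ll\min\{n^{1/2},(nN^2)^{1/(2a+2)}\}$.

Our starting point is to ask why a covariance should satisfy assumptions like those of Zhou, Wei and Yao. In the usual examples, polynomial decay and Fourier-like eigenfunctions have a common cause: the covariance is smooth except for a term $g(t)|s-t|^{a-1}$ at the diagonal. The lower bound behind (1) rotates $\phi_j$ into $\phi_{j+1}$. This creates rapid oscillations far from the diagonal, which such covariances cannot have. The existing theory therefore leaves open how many components can be estimated in the models that motivate it.

This paper answers that question through three results.

First, we prove a perturbation inequality that holds uniformly in $j$. The $j$th eigenfunction has sensitivity of order $j$ to the one-dimensional function $g$, measured in a weak norm. Its sensitivity to the rest of the covariance is of order $1/j$. No eigengap condition is assumed, and the perturbation need not be small relative to the gap.

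Second, we construct one covariance estimator whose eigenfunctions satisfy the resulting risk bound at all these indices simultaneously.

Third, we prove lower bounds. They show that, for Gaussian curves, $\phi_j$ can be estimated consistently if and only if

$$j\ll\min\big\{n^{1/2}N^{1/(2a)},\ (nN^2)^{(\beta+1-a)/(2\beta+1)}\big\},$$

where $\beta$ is the smoothness of the class. We also give the answer under a fourth-moment condition alone. In both cases the sparse-to-dense boundary for high-order components does not depend on $j$.

Several ingredients have precedents. Smoothness away from the diagonal was used for covariance estimation by Mohammadi and Panaretos (2024) and Berger and Holzmann (2024), and for eigenfunctions of fixed index by Holzmann and Wilk (2026). The squared rate $N^{-1/a}$ for the roughness of one noisy path appears in volatility estimation (Gloter and Jacod, 2001; Reiß, 2011) and in spatial statistics (Tang et al., 2021). Our estimator of $g$ is a pooled relative of pre-averaging (Jacod et al., 2009). Precise eigenfunction asymptotics are known for particular kernels; see Chigansky and Kleptsyna (2018). Our spectral argument uses the classical Liouville transformation and Wiener–Hopf factorization (Krein, 1962). It also uses a Pohozaev identity, a device by which Fall et al. (2023) proved simplicity of eigenvalues for the fractional Laplacian on an interval. To our knowledge, the uniform perturbation inequality and the minimax rates are new.

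Section 2 introduces the model and the estimator. Section 3 gives the perturbation theory and Section 4 the rates. Sections 5 and 6 contain the proofs, and three lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and we identify kernels with operators. Let $\mathcal Ff(\xi)=\int e^{-i\xi t}f(t)\,dt$, $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and $\|f\|_{H^q}^2=(2\pi)^{-1}\int\langle\xi\rangle^{2q}|\mathcal Ff|^2$. Functions on $[0,1]$ are extended by zero, so that $\|\cdot\|_{H^{-q}}$ is dual to the restriction space $H^q(0,1)$ for $q>0$. Eigenfunctions are compared by $d(f_1,f_2)=\min_\pm\|f_1\pm f_2\|$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed quantities $a,\beta,L,\sigma,K$ introduced below. So does the integer $j_0$, which we enlarge finitely many times.

## 2 Eigenfunction estimation under a diagonal singularity

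Let $X_1,\dots,X_n$ be independent copies of a centered measurable process $X$ on $[0,1]$ with covariance $C$. We observe

$$(T_{il},X_{il}),\qquad X_{il}=X_i(T_{il})+\varepsilon_{il},\qquad i\le n,\quad l\le N,$$

where $N\ge2$. The times are uniform on $[0,1]$, the errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all curves, times and errors are independent. The upper bounds use only the mean and variance of the errors.

Fix $a>1$ and an integer $\beta\ge2a+8$, and put

$$m=a/2,\qquad r=\lfloor a\rfloor+7,\qquad \gamma=\frac{2a+8}{\beta+1}<1.$$

If $a$ is not an odd integer, let $\kappa(u)=c_a|u|^{a-1}$ and $p=0$. Otherwise let $p(u)=c_au^{a-1}$ and $\kappa(u)=p(u)\log|u|$. The constant $c_a$ is chosen so that $\mathcal F\kappa=|\xi|^{-a}$ away from the origin. In both cases, for $w>0$,

$$\kappa(wu)=w^{a-1}\{\kappa(u)+p(u)\log w\},\qquad u\kappa'(u)=(a-1)\kappa(u)+p(u). \tag{2}$$

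For an integer $k>a$, let $\mathcal D_k$ be the Banach space of kernels

$$D(s,t)=A(s,t)+\kappa(s-t)B(s,t),\qquad A,B\in\mathrm C^k([0,1]^2)\text{ symmetric}.$$

Its norm $|D|_k$ is the infimum of $\|A\|_{\mathrm C^k}+\|B\|_{\mathrm C^k}$ over all representations. We call $g_D(t)=B(t,t)$ the *roughness* of $D$. It does not depend on the representation, because $\kappa$ is not $\mathrm C^k$ near zero.

Let $G=\mathcal F^{-1}\langle\xi\rangle^{-a}$ be the Matérn covariance of order $(a-1)/2$. The series for the Bessel function gives $G=E_0+\kappa E_1$, with $E_0,E_1$ even and entire and $E_1(0)=1$. Thus the kernel $G(s-t)$, also denoted by $G$, lies in every $\mathcal D_k$ and has roughness one. Moreover $\langle Gf,f\rangle=\|f\|_{H^{-m}}^2$.

Fix $L\ge\max(27,|G|_\beta+1)$. Our assumptions are the following.

**A.1** $|C|_\beta\le L$, and $\langle Cf,f\rangle\ge L^{-1}\langle Gf,f\rangle$ for all $f\in L^2[0,1]$.

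**A.2** $\mathbb E\langle X,f\rangle^4\le L\langle Cf,f\rangle^2$ for all $f\in L^2[0,1]$.

**A.3** $\operatorname{Var}\langle QX,X\rangle\le L\operatorname{tr}(QCQC)$ for all bounded self-adjoint $Q$.

Let $\mathcal C$ be the convex set of kernels satisfying (A.1). For suitable $L$, it contains the covariance of

$$X(t)=w(t)Y\{\psi(t)\}+Y_0(t),$$

where $Y$ is a Matérn process of order $(a-1)/2$ with any range, $w$ and $\psi'$ are smooth and positive, and $Y_0$ is an independent process with any smooth covariance. For $a=2$ it contains the linear diffusions with smooth coefficients, positive volatility and nondegenerate initial value; there $g_C$ is the squared volatility. These examples allow every $\beta$.

Gaussian processes satisfy (A.2) and (A.3). So do processes with independent principal component scores of bounded kurtosis, for suitable $L$. Let $\mathcal P_0$ be the set of laws satisfying (A.1) and (A.2), and $\mathcal P_1$ the subset that also satisfies (A.3). For $\iota\in\{0,1\}$ define

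$$\rho_\iota=\frac1{nN^{\iota/a}}+h_0^{2(\beta+1-a)},\qquad h_0=(nN^2)^{-1/(2\beta+1)}. \tag{3}$$

The estimator is built in three stages.

**Roughness.** Choose $K\in\mathrm C_c^\infty(0,1)$ orthogonal to the polynomials of degree less than $\beta$, and scale it so that

$$\iint\kappa(u-v)K(u)K(v)\,du\,dv=\frac1{2\pi}\int|\xi|^{-a}|\mathcal FK|^2\,d\xi=1.$$

For $x\in[0,1]$ put $K_{x,h}(t)=h^{-1}K[\{t-(1-h)x\}/h]$, which is supported in $[0,1]$. Define

$$\hat S_h(x)=\frac{h^{1-a}}{nN(N-1)}\sum_{i=1}^n\sum_{l\ne k}X_{il}X_{ik}K_{x,h}(T_{il})K_{x,h}(T_{ik}).$$

This is a rescaled pooled covariance smoother on the diagonal, with an oscillating kernel in place of a density. Richardson extrapolation gives

$$\tilde g=\sum_{l=1}^\beta(-1)^{l-1}\binom\beta l\hat S_{lh},\qquad h=\frac{\min(h_0,N^{-1/a})}{2\beta}. \tag{4}$$

**Pilot covariance.** Divide $[0,1]^2$ into $M^2$ equal squares, where $M=\lceil n^{1/(2\beta+2)}\rceil$. Consider the functions that on each square have the form $P_1+\kappa(s-t)P_2$, with polynomials $P_1,P_2$ of degree less than $\beta$. For an orthonormal basis $(e_l)$ of this space, set

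$$\tilde C=\sum_l\Big\{\frac1n\sum_{i=1}^nX_{i1}X_{i2}\,e_l(T_{i1},T_{i2})\Big\}e_l.$$

**Projection.** Let $\hat C\in\mathcal C$ come within $1$ of the infimum over $\mathcal C$ of the convex criterion

$$\mathcal Q(D)=\rho_\iota^{-1}\|g_D-\tilde g\|_{H^{-1}}^2+n^{\beta/(\beta+1)}\|D-\tilde C\|_{\rm HS}^2.$$

A measurable choice is the first such element in a countable subset that is dense for these two distances. Our estimators $(\hat\lambda_j,\hat\phi_j)$ are the eigenpairs of $\hat C$.

## 3 Perturbation of high-order eigenfunctions

Estimates of the following kind are usually imposed as assumptions. We need them uniformly over $\mathcal C$, together with a bound in a negative norm, so we derive them from (A.1).

**Proposition 1.** *For every $C\in\mathcal C$ and $j\ge1$,*

$$\lambda_j\asymp j^{-a},\qquad\|\phi_j\|_\infty\lesssim1,\qquad\|\phi_j'\|_\infty\lesssim j,\qquad\|\phi_j\|_{H^{-m-1}}\lesssim j^{-m-1}.$$

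*For $j\ge j_0$, also $\min_{k\ne j}|\lambda_j-\lambda_k|\gtrsim j^{-a-1}$.*

The main deterministic result is the following.

**Theorem 2.** *For all $C_0,C_1\in\mathcal C$ and $j\ge j_0$, with $\Delta=C_1-C_0$,*

$$d\{\phi_j(C_1),\phi_j(C_0)\}\lesssim j\,\|g_\Delta\|_{H^{-1}}+j^{-1}|\Delta|_r,$$

$$\Big|\frac{\lambda_j(C_1)}{\lambda_j(C_0)}-1\Big|\lesssim\|g_\Delta\|_{H^{-1}}+j^{-2}|\Delta|_r.$$

The Davis–Kahan inequality multiplies $\|\Delta\|_{\rm HS}$ by $j^{a+1}$. In Theorem 2, only an integrated error in the roughness is amplified. The proof writes $\Delta$ as the sum of a change of scale, an infinitesimal change of time and a smoother remainder. The perturbation series of the time change can be summed exactly.

Write $U_\psi f=(\psi')^{1/2}f\circ\psi$ for the unitary operator induced by an increasing diffeomorphism $\psi$ of $[0,1]$.

**Corollary 1.** *For $C\in\mathcal C$, let $Z=\int_0^1g_C^{1/a}$ and $\Psi(t)=Z^{-1}\int_0^tg_C^{1/a}$. For $j\ge j_0$,*

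$$d\{\phi_j(C),U_\Psi\phi_j(G)\}\lesssim j^{-1},\qquad\lambda_j(C)=Z^a\lambda_j(G)\{1+O(j^{-2})\}.$$

Thus all high-order eigenfunctions are close to known functions run on one unknown clock $\Psi$. That clock can be learned at frequencies far below $j$, which is why $\phi_j$ remains estimable when $\lambda_j$ is far below the noise level.

## 4 $L^2$ convergence and minimax rates

Define the minimax risk

$$R_\iota(n,N,j)=\inf_{\check\phi}\ \sup_{\mathcal P_\iota}\ \mathbb E\,d^2(\check\phi,\phi_j),$$

where the infimum is over all, possibly randomized, estimators.

**Theorem 3.** *Uniformly over $\mathcal P_\iota$, for all $n\ge1$, $N\ge2$ and $j\ge j_0$,*

$$\mathbb E\,d^2(\hat\phi_j,\phi_j)\lesssim j^2\rho_\iota+\frac{n^\gamma}{nj^2},\qquad\mathbb E\Big(\frac{\hat\lambda_j}{\lambda_j}-1\Big)^2\lesssim\rho_\iota+\frac{n^\gamma}{nj^4}.$$

No tuning parameter depends on $j$. The finitely many eigenvalues with $j<j_0$ may be multiple. If such an eigenvalue has gap $\eta_j>0$, then (15) below and the Davis–Kahan inequality bound the risk of $\hat\phi_j$ by a multiple of $\eta_j^{-2}n^{-\beta/(\beta+1)}$.

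**Theorem 4.** *Let $n\ge1$, $N\ge2$ and $j\ge j_0$.*

*(a) We have*

$$R_\iota(n,N,j)\gtrsim R_\iota^*:=\min\Big\{1,\ \frac1{nj^2}+\frac{j^2}{nN^{\iota/a}}\Big\}.$$

*(b) If $j\ge j_0n^{4/(\beta+1)}$, then $R_\iota(n,N,j)\gtrsim\min(1,j^2\rho_\iota)$.*

*For $\iota=1$, both bounds already hold over the Gaussian laws in $\mathcal P_1$.*

**Corollary 2.** *Let $j\ge j_0$.*

*(a) For all $n$ and $N$, $R_\iota^*\lesssim R_\iota(n,N,j)\lesssim n^\gamma R_\iota^*$.*

*(b) If $j\ge j_0n^{\gamma/2}N^{\iota/(4a)}$, then*

$$R_\iota(n,N,j)\asymp\min\Big\{1,\ \frac{j^2}{nN^{\iota/a}}+j^2(nN^2)^{-\frac{2(\beta+1-a)}{2\beta+1}}\Big\}.$$

*(c) As $n\to\infty$, for arbitrary sequences $N$ and $j$, we have $R_\iota(n,N,j)\to0$ if and only if $j=o(\rho_\iota^{-1/2})$.*

For bounded $N$, the number of estimable eigenfunctions has order $n^{(\beta+1-a)/(2\beta+1)}$, under fourth moments alone. The exponent tends to $1/2$ as $\beta\to\infty$, whatever the value of $a$. By comparison, (1) gives the exponent $1/6$ when $a=2$ and $1/10$ when $a=4$.

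The two terms in part (b) exchange dominance at

$$N\asymp n^{a/(2\beta+1-2a)}\quad(\iota=1),\qquad N\asymp n^{(2a-1)/\{4(\beta+1-a)\}}\quad(\iota=0).$$

Neither boundary involves $j$. Beyond the second one the rate $j^2/n$ is attained over $\mathcal P_0$, without the requirement $N\gtrsim j^a$ seen in (1). Under (A.3) the risk continues to fall as $N$ grows. The number of estimable eigenfunctions is then $n^{1/2}N^{1/(2a)}$, which exceeds $n$ when $N\gg n^a$.

We write $N=\infty$ when the curves are observed completely and without error.

**Corollary 3.** *For $n\ge1$ and $j\ge j_0$,*

$$\frac1{nj^2}\lesssim R_1(n,\infty,j)\lesssim\frac{n^\gamma}{nj^2},\qquad\text{so that}\qquad\sum_{j\ge j_0}R_1(n,\infty,j)\lesssim n^{\gamma-1}.$$

The risk now tends to zero with the index, even for a single curve. The sample covariance cannot achieve this, since its rank is at most $n$.

## 5 Proofs of the results in Section 3

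For a function $V$ on $[0,1]$, define $\Lambda_Vf=Vf'+V'f/2$ and

$$\partial_VC(s,t)=\Big\{V(s)\partial_s+V(t)\partial_t+\frac{V'(s)+V'(t)}2\Big\}C(s,t).$$

We use two lemmas.

**Lemma 5.** *(a) If $D\in\mathcal D_{r-1}$, then $|\langle Df,f\rangle|\lesssim|D|_{r-1}\langle Gf,f\rangle$. If also $g_D=0$, then $D$ has a symmetric extension to $\mathbb R^2$ such that*

$$\|Df\|_{H^{q+a+2}}\lesssim|D|_{r-1}\|f\|_{H^q},\qquad-a-2\le q\le0.$$

*(b) If $D\in\mathcal D_\beta$ and $\psi$ is an increasing $\mathrm C^{\beta+1}$ diffeomorphism of $[0,1]$, then $U_\psi DU_\psi^*\in\mathcal D_\beta$, with roughness $(\psi')^ag_D\circ\psi$. Its norm is bounded in terms of $|D|_\beta$, $\|\psi\|_{\mathrm C^{\beta+1}}$ and $\min\psi'$.*

*(c) If $C\in\mathcal C$ and $V\in\mathrm C^r$, then $|\partial_VC|_{r-1}\lesssim\|V\|_{\mathrm C^r}$, and $\partial_VC$ has roughness $aV'g_C+Vg_C'$. The eigenfunctions of $C$ are $\mathrm C^1$ and satisfy*

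$$\langle(\partial_VC)\phi_j,\phi_k\rangle=(\lambda_j-\lambda_k)\langle\Lambda_V\phi_j,\phi_k\rangle+\lambda_k[V\phi_j\phi_k]_0^1. \tag{5}$$

*(d) For $C\in\mathcal C$, $x\in[0,1]$ and $0<h\le1/2$,*

$$h^{1-a}\langle CK_{x,h},K_{x,h}\rangle=F_x(h)+O(h^{\beta+1-a}),$$

*where $\|F_x\|_{\mathrm C^\beta[0,1]}\lesssim1$ and $F_x(0)=g_C(x)$.*

**Lemma 6.** *For each $\omega\ge2$ there is a function $b$ with the following properties, uniformly in $\omega$.*

*(a) $\langle\xi\rangle^{-a}-\langle\omega\rangle^{-a}=(1-\xi^2/\omega^2)|b(\xi)|^2$ and $|b(\xi)|\asymp\langle\xi\rangle^{-m}\langle\xi/\omega\rangle^{m-1}$.*

*(b) The Fourier multiplier $b$ preserves support in $[0,\infty)$, and $1/\bar b$ preserves support in $(-\infty,0]$.*

*(c) $1/b=\omega^m(1+i\xi/\omega)(c+\mathcal Fk)$, where $k$ is supported in $[0,\infty)$ and $|c|+\|k\|_{L^1}+\omega^{-1}\|k\|_\infty\lesssim1$.*

### 5.1 Proof of Proposition 1

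**Step 1: normalize the roughness.** By (A.1) and Lemma 5(a), the quadratic forms of $C$ and $G$ are equivalent. For $q_1>q_2\ge0$, the embedding $H^{q_1}(0,1)\to H^{q_2}(0,1)$ has singular values of order $j^{q_2-q_1}$ (Edmunds and Triebel, 1996). Hence $\lambda_j\asymp j^{-a}$.

Letting $h\to0$ in Lemma 5(d), for $C$ and for $G$, gives $g_C\ge1/L$. By Lemma 5(b), the kernel

$$C^\circ=Z^{-a}U_\Psi^*CU_\Psi \tag{6}$$

has roughness one. Both $U_\Psi$ and its inverse are bounded on $H^q(0,1)$ for $0\le q\le\beta$, and by duality in the corresponding negative norms. Thus $C^\circ$ satisfies (A.1) with a larger fixed $L$, and all the assertions transfer from $C^\circ$ to $C$. We may therefore assume that $C=G+D$ with $g_D=0$. Extend $D$ by Lemma 5(a), and let $G$ act by convolution on $\mathbb R$.

For bounded $j$, the eigenfunction bounds follow from $\phi_j=\lambda_j^{-1}C\phi_j$ and the local integrability of $\kappa'$. For larger $j$, write $\phi=\phi_j$ and $\lambda_j=\langle\omega\rangle^{-a}$, with $2\le\omega\asymp j$. By (A.1), $\|\phi\|_{H^{-m}}\lesssim\omega^{-m}$. Put $E=\|\phi\|_{H^{-m-1}}$.

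**Step 2: reduce to a harmonic oscillator.** Choose $\eta\in\mathrm C_c^\infty(-1,1)$ with $\eta(t)+\eta(1-t)=1$ on $[0,1]$. We study $u=\eta\phi$; the other piece of $\phi$ is handled by reflection. On $(0,\infty)$,

$$(G-\lambda_j)u=f,\qquad f:=(G\eta-\eta G)\phi-\eta D\phi.$$

The commutator $G\eta-\eta G$ is a pseudodifferential operator of order $-a-1$. With Lemma 5(a), this gives $\|f\|_{H^{q+a+1}}\lesssim\|\phi\|_{H^q}$ for $-m-1\le q\le0$.

Define $z$ and $y$ by $\mathcal Fz=b\,\mathcal Fu$ and $\mathcal Fy=\mathcal Ff/\bar b$. By Lemma 6(a) and (b), $z$ belongs to $H^1(\mathbb R)$, vanishes on $(-\infty,0]$, and satisfies

$$z+\omega^{-2}z''=y\quad\text{on }(0,\infty). \tag{7}$$

Since $a>1$, Lemma 6(a) implies $|b|\lesssim\langle\xi\rangle^{-m}+\omega^{-m}$ and $|1/b|\lesssim\langle\xi\rangle^m+\omega^{-m}\langle\xi\rangle^a$. Consequently

$$\|z\|+\|y\|_{H^1}\lesssim\|\phi\|_{H^{-m}}+\omega^{-m}\|\phi\|\lesssim\omega^{-m}, \tag{8}$$

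$$\|y\|\lesssim E+\omega^{-m}\|\phi\|_{H^{-1}}\lesssim E+\omega^{-m-1}. \tag{9}$$

The last step splits the Fourier integral at $\langle\xi\rangle=\omega$.

**Step 3: uniform bounds.** Solve (7) with $z(0)=0$ and integrate by parts. For some constant $\alpha$,

$$z(t)=\alpha\sin\omega t+y(t)-y(0)\cos\omega t-\int_0^t\cos\{\omega(t-s)\}y'(s)\,ds.$$

By (8), the last three terms are $O(\omega^{-m})$ on $[0,1]$. The bound on $\|z\|$ then forces $|\alpha|\lesssim\omega^{-m}$. When we differentiate, the two terms $y'(t)$ cancel. Using (7) for the second derivative, we get

$$|z|+\omega^{-1}|z'|+\omega^{-2}|z''|\lesssim\omega^{-m}\quad\text{on }(0,1]. \tag{10}$$

Put $v=\omega^m(z+z'/\omega)$, so that $|v|\lesssim1$ and $|v'|\lesssim\omega$ on $(0,1]$. By Lemma 6(c), for almost every $t\in(0,1)$,

$$u(t)=cv(t)+\int_0^tk(s)v(t-s)\,ds,$$

$$u'(t)=cv'(t)+k(t)v(0+)+\int_0^tk(s)v'(t-s)\,ds.$$

Hence $|u|\lesssim1$ and $|u'|\lesssim\omega$. This proves both supremum bounds.

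**Step 4: the negative norm.** On the whole line, (7) reads

$$z+\omega^{-2}z''=y1_{(0,\infty)}+\omega^{-2}z'(0+)\delta_0.$$

Take Fourier transforms and apply Lemma 6(a), (9) and (10). Adding the two pieces of $\phi$ gives

$$\int_{-T}^T\langle\xi\rangle^{-a}|\mathcal F\phi|^2\,d\xi\lesssim E^2+T\omega^{-a-2},\qquad1\le T\le\omega/2. \tag{11}$$

Suppose that $E\lesssim\omega^{-m-1}$ fails. Then there are kernels $G+D_l$ in the class, with eigenpairs $(\lambda^{(l)},\phi^{(l)})$, for which $\epsilon_l:=E_l^{-2}\omega_l^{-a-2}\to0$. Since $E_l\le1$, we have $\omega_l\to\infty$.

Set $v_l=\phi^{(l)}/E_l$, which has unit $H^{-m-1}$ norm. Use (11) on dyadic intervals below $\omega_l/2$, and the bound on $\|\phi^{(l)}\|_{H^{-m}}$ above $\omega_l/2$. This gives

$$\int_{|\xi|>T}\langle\xi\rangle^{-a-2}|\mathcal Fv_l|^2\,d\xi\lesssim T^{-2}+\epsilon_l,\qquad T\ge1.$$

The $v_l$ are supported in $[0,1]$, so a subsequence converges in $H^{-m-2}$ by Rellich's theorem. The tail bound upgrades this to convergence in $H^{-m-1}$. The limit $v_*$ is nonzero and supported in $[0,1]$. Dividing (11) by $E_l^2$, and letting first $l$ and then $T$ tend to infinity, shows that $v_*\in H^{-m}$.

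For $w\in\mathrm C_c^\infty(0,1)$, the functions $(G+D_l)w$ are bounded in $H^{m+1}$. Therefore

$$\langle(G+D_l)v_*,w\rangle=\langle v_*-v_l,(G+D_l)w\rangle+\lambda^{(l)}\langle v_l,w\rangle\to0.$$

The sequence $(G+D_l)v_*$ is bounded in $H^m$, so its restriction to $(0,1)$ tends weakly to zero in $H^m(0,1)$. By dilation and mollification, $v_*$ is an $H^{-m}$ limit of functions in $L^2[0,1]$. It therefore defines a bounded functional on $H^m(0,1)$, and (A.1) extends to it. We obtain

$$L^{-1}\|v_*\|_{H^{-m}}^2\le\langle(G+D_l)v_*,v_*\rangle\to0,$$

a contradiction.

**Step 5: the gaps.** Take $V(t)=t$. By Lemma 5(c), $\partial_VC-aC$ has zero roughness. Lemma 5(a), Step 4 and (5) give

$$(\lambda_j-\lambda_k)\langle\Lambda_V\phi_j,\phi_k\rangle+\lambda_k\phi_j(1)\phi_k(1)-a\lambda_j1_{\{j=k\}}=O\{(jk)^{-m-1}\}.$$

The case $k=j$ yields $\phi_j(1)^2=a+O(j^{-2})$. Since $\|\Lambda_V\phi_j\|\lesssim j$, the cases $k=j\pm1$ yield $j|\lambda_j-\lambda_k|\gtrsim j^{-a}$ for large $j$. ∎

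### 5.2 Proofs of Theorem 2 and Corollary 1

The path $C_\tau=C_0+\tau\Delta$, $0\le\tau\le1$, lies in $\mathcal C$. By Proposition 1 its $j$th eigenvalue is always simple. The eigenpair is therefore differentiable in $\tau$ (Kato, 1976), with

$$\dot\lambda_j=\langle\Delta\phi_j,\phi_j\rangle,\qquad\dot\phi_j=\sum_{k\ne j}\frac{\langle\Delta\phi_j,\phi_k\rangle}{\lambda_j-\lambda_k}\phi_k.$$

Fix $\tau$, write $g=g_{C_\tau}$, and define

$$\theta=\frac{\int_0^1g^{1/a-1}g_\Delta}{\int_0^1g^{1/a}},\qquad V(t)=\frac1{a\,g(t)^{1/a}}\int_0^tg^{1/a-1}(g_\Delta-\theta g).$$

Then $V(0)=V(1)=0$ and $aV'g+Vg'=g_\Delta-\theta g$. For $w\in\mathrm C^1$, duality gives $\|\int_0^\cdot wg_\Delta\|\lesssim\|w\|_{\mathrm C^1}\|g_\Delta\|_{H^{-1}}$. Hence

$$|\theta|+\|V\|\lesssim\|g_\Delta\|_{H^{-1}},\qquad|\theta|+\|V\|_{\mathrm C^r}\lesssim|\Delta|_r. \tag{12}$$

By Lemma 5(c), the remainder $D=\Delta-\theta C_\tau-\partial_VC_\tau$ has zero roughness and $|D|_{r-1}\lesssim|\Delta|_r$. Lemma 5(a) and Proposition 1 give

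$$|\langle D\phi_j,\phi_k\rangle|\lesssim(jk)^{-m-1}|\Delta|_r.$$

The boundary term in (5) vanishes, and $\langle\Lambda_V\phi_j,\phi_j\rangle=0$. The eigenfunctions are complete because $C_\tau$ is injective. It follows that

$$\frac{\dot\lambda_j}{\lambda_j}=\theta+O(j^{-2}|\Delta|_r),\qquad\dot\phi_j=\Lambda_V\phi_j+\sum_{k\ne j}\frac{\langle D\phi_j,\phi_k\rangle}{\lambda_j-\lambda_k}\phi_k. \tag{13}$$

Since $\|V'\|^2=-\langle V,V''\rangle$, Proposition 1 gives

$$\|\Lambda_V\phi_j\|\lesssim j\|V\|+\|V'\|\lesssim j\|V\|+j^{-1}\|V''\|.$$

After doubling $j_0$, the gap bound applies to all indices $k\ge j/2$. Thus $|\lambda_j-\lambda_k|$ is at least a multiple of $k^{-a}$ for $k<j/2$, of $|j-k|j^{-a-1}$ for $j/2\le k\le2j$, and of $j^{-a}$ for $k>2j$. Therefore

$$\sum_{k\ne j}\frac{(jk)^{-a-2}}{(\lambda_j-\lambda_k)^2}\lesssim j^{-a-2}\sum_{k<j/2}k^{a-2}+j^{-2}\sum_{k\ne j}\frac1{(j-k)^2}+j^{a-2}\sum_{k>2j}k^{-a-2}\lesssim j^{-2}.$$

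Insert these bounds and (12) into (13), and integrate over $\tau$. Since $\lambda_j(C_1)\asymp\lambda_j(C_0)$, the bound on the logarithm of their ratio gives the stated eigenvalue bound. This proves Theorem 2.

Corollary 1 follows by applying the theorem, with a larger $L$, to $G$ and the kernel $C^\circ$ in (6). ∎

## 6 Proofs of the results in Section 4

### 6.1 Proof of Theorem 3

The next lemma converts Hilbert–Schmidt accuracy into accuracy in $\mathcal D_r$.

**Lemma 7.** *If $|\Delta|_\beta\le2L$, then $|\Delta|_r\lesssim\|\Delta\|_{\rm HS}^{1-(a+r)/(\beta+1)}$.*

**Step 1: the bias of $\tilde g$.** We have $\mathbb E\hat S_h(x)=h^{1-a}\langle CK_{x,h},K_{x,h}\rangle$. The $\beta$th finite difference of $F_x$ with step $h$ is $O(h^\beta)$. Lemma 5(d) and (4) therefore give

$$\|\mathbb E\tilde g-g_C\|_\infty^2\lesssim h^{2(\beta+1-a)}\le\rho_\iota.$$

**Step 2: the variance of $\tilde g$.** Let $h\le1/2$, and let $w$ be a real function with $|w|\le1$. Then $\int w\hat S_h$ is the average of $n$ independent copies of

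$$W=\frac1{N(N-1)}\sum_{l\ne k}X_{1l}X_{1k}Q(T_{1l},T_{1k}),\qquad Q=h^{1-a}\int_0^1w(x)K_{x,h}\otimes K_{x,h}\,dx.$$

For fixed $t$, the function $x\mapsto K_{x,h}(t)$ is supported in an interval of length at most $2h$. Hence $\int|K_{x,h}(t)|\,dx\lesssim1$ and $|Q(s,t)|\lesssim h^{-a}1_{\{|s-t|\le h\}}$.

By (A.2) and Lemma 5(d), $\mathbb E\langle X,K_{x,h}\rangle^4\lesssim h^{2a-2}$. Minkowski's inequality then gives

$$\mathbb E\{QX(t)\}^4\lesssim h^{2-2a},\qquad\mathbb E\langle QX,X\rangle^2\lesssim1.$$

Also $\sup_t\mathbb EX(t)^4\lesssim1$, by (A.2), mean-square continuity and Fatou's lemma.

Given $X_1=X$, the variable $W$ is a U-statistic with mean $\langle QX,X\rangle$. Hoeffding's variance formula yields

$$\begin{aligned}\mathbb E\operatorname{Var}(W\mid X)&\lesssim\frac1N\int\mathbb E\big[\{X(t)^2+\sigma^2\}\{QX(t)\}^2\big]\,dt+\frac{\|Q\|_{\rm HS}^2}{N^2}\\&\lesssim\frac{h^{1-a}}N+\frac{h^{1-2a}}{N^2}.\end{aligned}$$

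Under (A.3) the variance of the conditional mean can be bounded more sharply. We have

$$|\langle CK_{x,h},K_{x',h}\rangle|\lesssim h^{a-1}(1+|x-x'|/h)^{a-1-\beta}.$$

For $|x-x'|\le4h$ this is the Cauchy–Schwarz inequality. Otherwise the two supports are at distance at least $|x-x'|/4$, and the bound follows from the vanishing moments of $K$ and $|\partial_s^\beta C(s,t)|\lesssim|s-t|^{a-1-\beta}$. Thus

$$\operatorname{tr}(QCQC)\le h^{2-2a}\iint\langle CK_{x,h},K_{x',h}\rangle^2\,dx\,dx'\lesssim h.$$

In both models we conclude that

$$\operatorname{Var}\int w\hat S_h\lesssim\frac1n\Big(h^\iota+\frac{h^{1-a}}N+\frac{h^{1-2a}}{N^2}\Big). \tag{14}$$

Each bandwidth used in (4) satisfies $Nh^a\le1$, so $h\le h^{1-a}/N\le h^{1-2a}/N^2$. Moreover $h^{1-2a}/(nN^2)\asymp\rho_1$. Hence (14) is $O(\rho_\iota)$. Take $w(x)=\cos\xi x$ and $w(x)=\sin\xi x$, and integrate against $\langle\xi\rangle^{-2}$. Together with Step 1 this gives $\mathbb E\|\tilde g-g_C\|_{H^{-1}}^2\lesssim\rho_\iota$.

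**Step 3: the projection.** The pilot $\tilde C$ has $O(M^2)$ coefficients. Each is unbiased for the corresponding coefficient of $C$ and has variance $O(1/n)$. Taylor expansion of $A$ and $B$ on each square bounds the squared approximation error by $O(M^{-2\beta})$. Hence $\mathbb E\|\tilde C-C\|_{\rm HS}^2\lesssim n^{-\beta/(\beta+1)}$, and so $\mathbb E\mathcal Q(C)\lesssim1$.

Since $\mathcal Q(\hat C)\le\mathcal Q(C)+1$, the triangle inequality gives

$$\mathbb E\|g_{\hat C}-g_C\|_{H^{-1}}^2\lesssim\rho_\iota,\qquad\mathbb E\|\hat C-C\|_{\rm HS}^2\lesssim n^{-\beta/(\beta+1)}. \tag{15}$$

By Lemma 7 and Jensen's inequality,

$$\mathbb E|\hat C-C|_r^2\lesssim n^{-1+(a+r+1)/(\beta+1)}\le n^{\gamma-1}.$$

Theorem 2 completes the proof. ∎

### 6.2 Proof of Theorem 4

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws in the model give data distributions with bounded Kullback–Leibler divergence, then the minimax risk is at least a constant times the squared distance between their $j$th eigenfunctions.

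For centered Gaussian laws with $\Sigma_0/2\preceq\Sigma_1\preceq3\Sigma_0/2$,

$$\mathrm{KL}\{\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_0)\}\le\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_{\rm HS}^2. \tag{16}$$

By Lemma 5(a), every kernel $C$ with $|C-G|_\beta$ sufficiently small lies in $\mathcal C$ and satisfies $G/2\preceq C\preceq3G/2$. Such inequalities between continuous kernels pass to their matrices at any finite set of points. Below, $\phi=\phi_j(G)$, and $c,c_1$ are small positive constants.

**Step 1: the effect of a time change.** Let $V(t)=t(1-t)$, whose flow is $\psi_\delta(t)=te^\delta/(1-t+te^\delta)$. The unitary group $U_\delta=U_{\psi_\delta}$ has skew-symmetric generator $\Lambda_V$. The kernel $G_\delta=U_\delta GU_\delta^*$ has $j$th eigenfunction $U_\delta\phi$. The representation in the proof of Lemma 5(b) depends smoothly on $\delta$, so for $0\le\delta\le1$,

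$$G_\delta-G=A_\delta+\kappa(s-t)B_\delta,\qquad\|A_\delta\|_{\mathrm C^\beta}+\|B_\delta\|_{\mathrm C^\beta}\lesssim\delta.$$

We claim that

$$d(U_\delta\phi,\phi)\asymp j\delta\qquad\text{for }0\le\delta\le c/j. \tag{17}$$

The upper bound is $\|U_\delta\phi-\phi\|\le\delta\|\Lambda_V\phi\|\lesssim j\delta$. For small $c$ this norm is at most one, and it then equals $d(U_\delta\phi,\phi)$.

For the lower bound let $P(t)=\int_0^t\phi$ on $[0,1]$. Proposition 1 and interpolation give $\|P\|\lesssim\|\phi\|_{H^{-1}}\lesssim1/j$. Since $\phi$ is uniformly bounded and has unit norm, $\int V\phi^2\gtrsim1$. Therefore

$$\begin{aligned}\langle\phi-U_\delta\phi,P\rangle&=\int_0^\delta\langle U_\tau\phi,V\phi+V'P/2\rangle\,d\tau\\&=\delta\Big\{\int V\phi^2+O(j\delta+j^{-1})\Big\}\gtrsim\delta.\end{aligned}$$

Dividing by $\|P\|$ proves (17).

**Step 2: the term $j^2/(nN^{1/a})$.** Compare the Gaussian laws with covariances $G$ and $G_\delta$. Condition on the times of one subject. Let $\Gamma$ be the matrix of $G$ at these times, $\Sigma_0=\Gamma+\sigma^2I$, and $H=\Sigma_0^{-1/2}\Gamma\Sigma_0^{-1/2}\preceq I$.

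The matrix $J$ inside the norm in (16) satisfies $\pm J\preceq M_1\delta H$ for a constant $M_1$. Since $\operatorname{tr}\{(M_1\delta H-J)(M_1\delta H+J)\}\ge0$, we get $\|J\|_{\rm HS}^2\lesssim\delta^2\operatorname{tr}H$.

Split the Mercer expansion of $G$ after $k=\lceil N^{1/a}\rceil$ terms. The first part contributes at most $k$ to $\operatorname{tr}H$, because it has rank at most $k$ and is dominated by $\Sigma_0$. Thus

$$\mathbb E\operatorname{tr}H\le k+\sigma^{-2}N\sum_{l>k}\lambda_l(G)\lesssim N^{1/a}.$$

The total divergence is $O(nN^{1/a}\delta^2)$. Take $\delta=c\min\{j^{-1},(nN^{1/a})^{-1/2}\}$. By (17), the risk is at least a multiple of $\min\{1,j^2/(nN^{1/a})\}$.

**Step 3: the term $j^2/n$ over $\mathcal P_0$.** The kernels $G_\pm=G\pm(c_1/\delta)(G_\delta-G)$ lie between $G/2$ and $3G/2$. Mix the two Gaussian laws with covariances $G_\pm$. Equal weights give covariance $G$, and weights $(1\pm\delta/c_1)/2$ give covariance $G_\delta$. Both mixtures satisfy (A.2) with constant $27$.

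For $\delta\le c_1/2$, the divergence between the samples is at most that between the mixture labels, which is $O(n\delta^2)$. The choice $\delta=c\min(j^{-1},n^{-1/2})$ gives $R_0\gtrsim\min(1,j^2/n)$.

**Step 4: the term $1/(nj^2)$.** By the uniform bound on $\phi$, there is a fixed $\eta\in\mathrm C_c^\infty(0,1)$ with $0\le\eta\le1$ and $\int\eta^3\phi^2\ge1/2$ for all $j$. Let $S$ be the skew-symmetric operator with kernel $\eta(s)\operatorname{sgn}(s-t)\eta(t)$. Its norm is at most one. Compare the Gaussian laws with covariances $G$ and $C_\delta=e^{\delta S}Ge^{-\delta S}$.

We first show that $D\mapsto SD-DS=SD+(SD)^*$ is bounded on $\mathcal D_\beta$. This is clear for the smooth part $A$. For $D=\kappa B$, extend $\tilde B(v,t)=\eta(v)B(v,t)$ by zero in $v$. Then

$$\begin{aligned}SD(s,t)={}&\eta(s)\int_0^1\kappa(w)\{\tilde B(t-w,t)-\tilde B(t+w,t)\}\,dw\\&+2\eta(s)(s-t)\int_0^1\kappa\{w(s-t)\}\tilde B\{t+w(s-t),t\}\,dw.\end{aligned}$$

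The first term is $\mathrm C^\beta$, and the second has the required form by (2). Summing the exponential series gives $|C_\delta-G|_\beta\lesssim\delta$.

Next we bound the divergence. The operator $G^{1/2}$ is an isomorphism from $L^2[0,1]$ onto $H^m(0,1)$, and $S$ maps $H^m(0,1)$ boundedly into $H^{m+1}(0,1)$. The embedding back into $H^m(0,1)$ is Hilbert–Schmidt, and hence so is $\tilde S=G^{-1/2}SG^{1/2}$. Since

$$C_\delta=G^{1/2}e^{\delta\tilde S}e^{\delta\tilde S^*}G^{1/2},$$

inequality (16), which also holds in Hilbert space, bounds the divergence for $n$ complete curves by $O(n\delta^2)$. Discrete noisy sampling cannot increase it.

Finally, write $S\phi=\eta P_1$, where $P_1'=2\eta\phi$. Integration by parts gives

$$\langle S\phi,\eta\phi'+2\eta'\phi\rangle=\int P_1(\eta^2\phi)'=-2\int\eta^3\phi^2.$$

Hence $\|S\phi\|\gtrsim1/j$. For $\delta\le1/2$, Taylor's formula gives $d(e^{\delta S}\phi,\phi)\ge\delta\|S\phi\|/2$. Taking $\delta=cn^{-1/2}$ yields the lower bound $1/(nj^2)$. Steps 2 to 4 prove part (a).

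**Step 5: the sparse term.** Note that $h_0^{2(\beta+1-a)}=h_0^{1-2a}/(nN^2)$. If $h_0>N^{-1/a}$, this is at most $1/(nN^{1/a})$, and (b) follows from (a). Otherwise $N\le h_0^{-a}$, so

$$n=h_0^{-2\beta-1}N^{-2}\ge h_0^{-(\beta+1)}. \tag{18}$$

Write $h=h_0$. The hypothesis of (b) now implies $j\ge j_0h^{-4}$.

We retain the time change only near the diagonal. Let $\chi$ be smooth and even, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Define

$$\kappa_h(u)=h^{a-1}(\kappa\chi)(u/h),\qquad C_1=G+\kappa_h(s-t)B_\delta.$$

By (2),

$$\kappa_h(u)-\kappa(u)=h^{a-1}\{\kappa\cdot(\chi-1)\}(u/h)-p(u)\log h.$$

This function is smooth and uniformly bounded on $[-1,1]$. For $k\in\{r,\beta\}$ its $k$th derivative, and therefore its $\mathrm C^k$ norm, is $O(h^{a-1-k})$. Consequently

$$g_{C_1}=g_{G_\delta},\qquad|C_1-G|_k\lesssim\delta h^{a-1-k}.$$

Take $\delta=c\min(j^{-1},h^{\beta+1-a})$, so that $C_1\in\mathcal C$. Since $r+1-a\le8$, Theorem 2 gives

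$$d\{\phi_j(C_1),U_\delta\phi\}\lesssim j^{-1}\delta h^{-8}\le j\delta/j_0^2.$$

For large $j_0$, this and (17) imply $d\{\phi_j(C_1),\phi\}\gtrsim j\delta$.

The kernel $C_1-G$ vanishes on the diagonal. By (16), the divergence between the two Gaussian models is at most

$$\sigma^{-4}nN^2\|C_1-G\|_{\rm HS}^2\lesssim nN^2\delta^2h^{2a-1}\le c^2.$$

The risk is therefore at least a multiple of $\min\{1,j^2h_0^{2(\beta+1-a)}\}$. Together with (a), this proves (b). ∎

### 6.3 Proofs of Corollaries 2 and 3

The two cases in Step 5, together with (18), show that $\rho_\iota\le2n^\gamma/(nN^{\iota/a})$. Since the loss is bounded, Theorems 3 and 4(a) give Corollary 2(a).

Under the condition of part (b), we have $n^{\gamma-1}j^{-2}\le j^2\rho_\iota$, and Theorem 4(b) applies because $\gamma/2\ge4/(\beta+1)$.

In part (c), sufficiency follows from Theorem 3 and $\gamma<1$. For necessity, suppose that $j^2\rho_\iota$ is bounded away from zero along a subsequence. Then $j$ is at least a constant times $n^{(\beta+1-a)/(2\beta+1)}$. This eventually exceeds $j_0n^{4/(\beta+1)}$, because $\beta+1-a>10$, and Theorem 4(b) applies.

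For Corollary 3, complete curves allow us to simulate the discrete experiment with any $N$. Let $N\to\infty$ in Theorem 3, for each $j$ separately. The lower bound is Step 4, which was proved for complete curves. ∎

## 7 Conclusion

When polynomial eigenvalue decay comes from a diagonal singularity, estimating high-order eigenfunctions reduces to estimating one change of time. The number of recoverable components is the reciprocal of the accuracy with which that time change can be learned. It is polynomially larger than the rate (1) allows for sparse designs, and it is not limited by the number of curves for dense ones.

The results have limits. The risk is determined up to constants in the range of Corollary 2(b), and only up to $n^\gamma$ at smaller indices. Some factor of the form $n^{c/\beta}$ is unavoidable in Corollary 2(a), as part (b) with $N=2$ shows, but we have not optimized $\gamma$ or the condition $\beta\ge2a+8$. The estimator uses the values of $a$, $\beta$ and $L$, and we have not studied adaptation or computation. Assumption (A.1) also excludes processes pinned at an endpoint and processes whose exponent $a$ varies with time.

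## Appendix

### S.1 Proof of Lemma 5

(a) Suppose first that $g_D=0$. Then $B$ is symmetric and vanishes on the diagonal. Taylor's formula about the nearest diagonal point gives $B=(s-t)^2B_2$ with $B_2\in\mathrm C^{r-3}$. Extend $A$ and $B_2$ symmetrically to functions supported in a fixed square, with comparable norms. Since $r-3>a+3$, the Cauchy–Schwarz inequality gives

$$\int_{\mathbb R^2}(1+|\zeta|)^{a+2}\{|\mathcal FA(\zeta)|+|\mathcal FB_2(\zeta)|\}\,d\zeta\lesssim|D|_{r-1}.$$

Let $\chi_1$ be a smooth even cutoff equal to one on a large interval. The Fourier transforms of $\chi_1$ and $u^2\kappa\chi_1$ are $O(\langle\xi\rangle^{-a-2})$, so convolution with either maps $H^q$ into $H^{q+a+2}$. Fourier inversion of $A$ and $B_2$ writes $D$ as an integral of these convolutions, multiplied on the left by $e^{i\zeta_1s}$ and on the right by $e^{i\zeta_2t}$. Multiplication by $e^{i\zeta t}$ has norm $O(\langle\zeta\rangle^{|q|})$ on $H^q$, and $|q|+|q+a+2|=a+2$ in the stated range. This proves the second assertion. For the first, use the same argument with $B$ and $\kappa\chi_1$, as a map from $H^{-m}$ to $H^m$.

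(b) The new kernel is $\{\psi'(s)\psi'(t)\}^{1/2}D\{\psi(s),\psi(t)\}$. Apply (2) with $u=s-t$ and $w=\{\psi(s)-\psi(t)\}/(s-t)$. This $w$ is positive, symmetric and $\mathrm C^\beta$, and it equals $\psi'$ on the diagonal.

(c) By (2),

$$\{V(s)\partial_s+V(t)\partial_t\}\kappa(s-t)=\frac{V(s)-V(t)}{s-t}\{(a-1)\kappa(s-t)+p(s-t)\}.$$

The divided difference is $\mathrm C^{r-1}$. The product rule gives the norm bound and the formula for the roughness. The eigenfunctions are $\mathrm C^1$ because $\phi_j=\lambda_j^{-1}C\phi_j$ and $\kappa'$ is locally integrable. Finally,

$$\langle(\partial_VC)\phi_j,\phi_k\rangle=\lambda_j\langle\Lambda_V\phi_j,\phi_k\rangle+\lambda_k\langle\phi_j,\Lambda_V\phi_k\rangle,$$

and integration by parts gives (5).

(d) Substitute $s=x+h(u-x)$ and $t=x+h(v-x)$, and apply (2). The main term is

$$F_x(h)=\iint\kappa(u-v)B\{x+h(u-x),x+h(v-x)\}K(u)K(v)\,du\,dv,$$

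which has the stated properties. The function $K\otimes K$ annihilates polynomials of total degree less than $2\beta$. By Taylor's formula, the term with $A$ contributes $O(h^{\beta+1-a})$. The term with $p\log h$ contributes $O(h^\beta|\log h|)=O(h^{\beta+1-a})$. ∎

### S.2 Proof of Lemma 6

Put $\delta=\omega^{-2}$ and $Y=(\delta+x^2)/(1+\delta)$, so that $1-x^2=(1+\delta)(1-Y)$. Define

$$\ell(x)=\log\frac{1-Y^m}{(1+\delta)(1-Y)(1+x^2)^{m-1}},\qquad\ell_\infty=-m\log(1+\delta).$$

The ratio $(1-Y^m)/(1-Y)$ is positive and continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Also $|dY^m/dx|\lesssim Y^{m-1/2}$ and $m>1/2$. So $\ell$ and $\ell'$ are uniformly bounded on $[-2,2]$. For $|x|\ge2$,

$$\ell(x)-\ell_\infty=\log\frac{1-Y^{-m}}{1-Y^{-1}}+(m-1)\log\frac{\delta+x^2}{1+x^2}.$$

This function and its derivative are $O(|x|^{-\min(a,2)})$. Hence $\ell-\ell_\infty$ is uniformly bounded in $L^1\cap H^1$. It follows that $\ell(\xi/\omega)-\ell_\infty=\mathcal Fk_0(\xi)$ for a real even function $k_0$ with $\|k_0\|_{L^1}+\omega^{-1}\|k_0\|_\infty\lesssim1$. Set

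$$\ell_+=\ell_\infty/2+\mathcal F(k_01_{(0,\infty)}),\qquad b=(1+i\xi)^{-m}(1+i\xi/\omega)^{m-1}e^{\ell_+}.$$

Then $2\operatorname{Re}\ell_+(\xi)=\ell(\xi/\omega)$, which gives (a). Both $b$ and $1/b$ are analytic and polynomially bounded in the lower half-plane. The Paley–Wiener theorem gives (b).

The functions $c+\mathcal Fk$, with $k$ supported in $[0,\infty)$, form a Banach algebra under the norm $|c|+\|k\|_{L^1}+\omega^{-1}\|k\|_\infty$. In this algebra $e^{-\ell_+}$ is uniformly bounded. The function $\vartheta=(\omega-1)/(\omega+i\xi)$ is the transform of $(\omega-1)e^{-\omega t}1_{\{t>0\}}$, so all its powers have norm at most $2$. Since $\sum_l|\binom ml|<\infty$, the element $(1-\vartheta)^m$ is uniformly bounded too. Part (c) now follows from

$$1/b=\omega^m(1+i\xi/\omega)(1-\vartheta)^me^{-\ell_+}.\qquad∎$$

### S.3 Proof of Lemma 7

Write $\Delta=A+\kappa B$ with $\|A\|_{\mathrm C^\beta}+\|B\|_{\mathrm C^\beta}\le3L$, and put $h=\|\Delta\|_{\rm HS}^{1/(\beta+1)}$. We may assume that $0<h\le1$.

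Let $I\subset[0,1]$ be an interval of length $w\ge h$, and rescale $I^2$ to the unit square. The rescaled $\Delta$ has $L^2$ norm at most $w^{-1}h^{\beta+1}\le w^\beta$. By Taylor's formula and (2), it equals

$$P+w^{a-1}\kappa P_B+O(w^\beta).$$

Here $P$ is a polynomial of degree less than $2\beta$, and $P_B$ is the Taylor polynomial of degree $\beta-1$ of the rescaled $B$. No nonzero polynomial multiple of $\kappa(s-t)$ is a polynomial. Equivalence of norms in finite dimensions therefore shows that the coefficients of $P_B$ are $O(w^{\beta+1-a})$. Undoing the scaling, every derivative of order $k\le\beta$ satisfies

$$|\partial^kB(s,t)|\lesssim\max(h,|s-t|)^{\beta+1-a-k}. \tag{19}$$

With $\chi$ as in Step 5 of Section 6.2, put

$$B_1=B\,\chi\{(s-t)/h\},\qquad A_1=\Delta-\kappa B_1=A+\kappa\cdot(B-B_1).$$

By (19), $\|B_1\|_{\mathrm C^r}\lesssim h^{\beta+1-a-r}$ and $\|\kappa B_1\|_\infty\lesssim h^\beta\log(e/h)$.

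The function $B-B_1$ vanishes for $|s-t|\le h/2$ and also satisfies (19). Since $|\kappa^{(l)}(u)|\lesssim|u|^{a-1-l}\log(e/|u|)$ on $[-1,1]$, the product rule gives $\|A_1\|_{\mathrm C^\beta}\lesssim\log(e/h)$. The root mean square of $A_1=\Delta-\kappa B_1$ on any square of side $h$ is $O\{h^\beta\log(e/h)\}$. Taylor's formula and equivalence of norms on these squares yield

$$\|A_1\|_{\mathrm C^r}\lesssim h^{\beta-r}\log(e/h)\lesssim h^{\beta+1-a-r}.$$

Hence $|\Delta|_r\lesssim h^{\beta+1-a-r}$, as required. ∎

## References

Belhakem, R., F. Picard, V. Rivoirard and A. Roche (2025). Minimax estimation of functional principal components from noisy discretized functional data. arXiv:2110.12739.

Berger, M. and H. Holzmann (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv preprint.

Bourarach, N., F. Picard, V. Rivoirard and A. Roche (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

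Chigansky, P. and M. Kleptsyna (2018). Exact asymptotics in eigenproblems for fractional Brownian covariance operators. *Stochastic Processes and their Applications* 128, 2007–2059.

Edmunds, D. E. and H. Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Fall, M. M., M. Ghimenti, A. M. Micheletti and A. Pistoia (2023). Generic properties of eigenvalues of the fractional Laplacian. *Calculus of Variations and Partial Differential Equations* 62.

Gloter, A. and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* 35, 70–91.

Hall, P., H.-G. Müller and J.-L. Wang (2006). Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics* 34, 1493–1517.

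Holzmann, H. and K. Wilk (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Jacod, J., Y. Li, P. A. Mykland, M. Podolskij and M. Vetter (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Kato, T. (1976). *Perturbation Theory for Linear Operators* (2nd ed.). Springer.

Krein, M. G. (1962). Integral equations on a half-line with kernel depending upon the difference of the arguments. *American Mathematical Society Translations, Series 2* 22, 163–288.

Li, Y. and T. Hsing (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *The Annals of Statistics* 38, 3321–3351.

Mohammadi, N. and V. M. Panaretos (2024). Functional data analysis with rough sample paths? *Journal of Nonparametric Statistics* 36.

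Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *The Annals of Statistics* 39, 772–802.

Tang, W., L. Zhang and S. Banerjee (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *Journal of the Royal Statistical Society, Series B* 83, 1044–1070.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 58.

Yan, S. and F. Yao (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., H.-G. Müller and J.-L. Wang (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* 100, 577–590.

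Zhou, H., D. Wei and F. Yao (2022). Theory in functional principal components of discretely observed data. arXiv:2209.08768.
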